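# Optimal Multiuser Detection over an Imperfectly Known Orthogonal Channel: An Explicit Large System Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel estimate serves a whole frame of data, and the data in turn carry information about the channel. When the number of users, the spreading gain and the frame length grow proportionally, optimal multiuser detection (MUD) is therefore a matrix factorization problem of extensive rank. In this paper, this problem is solved explicitly, without the replica method, for a real CDMA system with load at least one, random Welch-bound-equality codes and a uniformly distributed orthogonal channel. The mutual information is obtained for every symmetric finite constellation, every noise level and every variance of a Gaussian channel estimation error. For binary symbols, the bit error rate is obtained for all but countably many positive pilot fractions. The frame length above which a vanishing pilot fraction allows detection better than guessing, with no channel estimate, is also determined.

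## I. Introduction

Multiuser detection (MUD) suppresses interference in code division multiple access (CDMA) systems by using the receiver's knowledge of the spreading codes and of the channel. When this knowledge is perfect, the optimal detector is well understood in the large system limit. Tanaka [2] and Guo and Verdú [3] found by the replica method that each user sees a scalar Gaussian channel. Its signal-to-noise ratio (SNR) is reduced by a multiuser efficiency that minimizes an explicit function. Their formula for the mutual information was later proved [4], [5].

Li and Poor [1] asked how this picture changes when the channel is only estimated. Their replica analysis of one symbol period shows that the error is compensated by rescaling the estimate and raising the noise level. They used this analysis to choose the amount of training. However, the same channel acts on the whole frame, so the best receiver estimates the channel and all the symbols jointly. It is this receiver that determines the true cost of channel estimation errors and the true need for training.

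The joint problem has been much harder. Takeuchi et al. [6] evaluated lower bounds on its achievable rate by the replica method. When the channel matrix and the frame are both large, the problem is an extensive-rank matrix factorization. Replica formulas for this regime were given by Kabashima et al. [7] and applied to joint channel and data estimation by Wen et al. [8], but they neglect correlations that persist in the limit [9]. Exact solutions are known for rotationally invariant signals, which excludes discrete symbols. For discrete factors, Barbier et al. [10] give numerical evidence and a conjectured phase diagram in a symmetric model. He et al. [11] conjecture an equivalence between entrywise and spectral estimation in a related denoising problem. We know of no published proof of an explicit formula for a discrete factor of extensive rank at all noise levels.

In this paper, we prove such a formula for Welch-bound-equality codes, which maximize the sum capacity [12], and an unknown lossless channel. This channel is the real analogue of the random unitary model of multimode transmission [13]. At unit load the problem is orthogonal dictionary learning, or independent component analysis with orthogonal mixing. Orthogonality is essential to the explicit evaluation, and we obtain no formula for the multipath channels of [1].

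The proof has two parts.

- The discrete symbols are replaced by Gaussian symbols with side information. The replacement is adaptive, in the spirit of [15], and uses the extrinsic variance of expectation consistent inference [28]. It obtains regularity at a penalized minimum, an idea taken from [16], and uses graph expansions as in [17].
- The Gaussian system is solved by a matrix integral of Brézin and Gross [14]. We prove the required form of their formula by an area argument, of the kind used in [18].

Section II describes the signal model, and Section III states the results. Section IV reviews the tools. Sections V and VI carry out the replacement, and Section VII solves the channel estimation problem. The theorems are proved in Section VIII, and Section IX concludes.

## II. Signal Model

Logarithms are natural, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. We write $h$ and $\mathsf H$ for differential and discrete entropy. The letters $Z$ and $z$, with any decoration, denote standard Gaussian arrays, independent of everything else unless stated otherwise. Constants $C$ do not depend on the system size.

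### A. Transmission

There are $K$ synchronous users, the spreading gain is $N\le K$, and a frame has $M$ symbol periods. The received frame is
$$Y=HB+Z,\qquad H=\frac{\sqrt\beta}{\sigma}\,OS, \tag{1}$$
where $\beta=K/N$ and $B$ is the $K\times M$ matrix of symbols. The spreading matrix $S$ is uniform on $\{S\in\mathbb R^{N\times K}:SS^T=I\}$ and is known to the receiver. The channel $O$ is uniform on the $N\times N$ orthogonal matrices and is unknown. The matrices $O$, $S$ and $B$ are independent, and each user has mean received SNR $1/\sigma^2$.

In the large system limit, $N\to\infty$, $K/N\to\beta\in[1,\infty)$ and $M/N\to\tau\in(0,\infty)$, with $\sigma>0$ fixed.

### B. Channel Estimation Error and Pilots

The receiver has the channel estimate
$$Y_0=\sqrt{\gamma N}\,O+Z_0,\qquad \gamma\ge0. \tag{2}$$
Up to scaling, this is an unbiased estimate as in [1], with relative error variance $\Delta_h^2=1/\gamma$. The value $\gamma=0$ means that there is no estimate.

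The receiver also has side information $U$ about the symbols. The pairs $(B_{kt},U_{kt})$ are independent copies of a finitely supported real pair $(b,u)$, independent of the channel and the codes. We assume that $(b,u)$ and $(-b,-u)$ have the same law, that $Eb^2=1$, and that $b$ is not a function of $u$. A *pilot fraction* $\alpha$ means that each symbol is revealed independently with probability $\alpha$. We put
$$i(r)=I(b;\sqrt r\,b+z\mid u),\qquad \ell(s,r)=\tfrac12\log(1+sr).$$

## III. Performance of Optimal MUD

### A. The Potential

For a compactly supported law $\mu$ on $[0,\infty)$ and $\zeta\ge0$, let $w(x)=\sqrt{x^2+\zeta}$ and
$$\theta=\int\frac{d\mu}{2w},\qquad F(\mu,\zeta)=\int w\,d\mu-\frac14\iint\log\big(w(x)+w(x')\big)\,\mu(dx)\mu(dx')-\frac\zeta2-\frac38. \tag{3}$$
Let $\zeta(\mu)\in[0,1/4]$ be the smallest $\zeta$ with $\theta\le1$, and put $F(\mu)=F(\mu,\zeta(\mu))$.

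Let $\Gamma\succeq0$ be $N\times N$ matrices of bounded norm with limiting spectral law $\nu$. Denote by $\mu_\nu$ the limiting singular value law of $\Gamma+N^{-1/2}Z\Gamma^{1/2}$. By [19], its transform $p=\int(x^2+t)^{-1}\mu_\nu(dx)$ is computed from two scalar equations,
$$p=\int\frac{(1+gp)\,\nu(dg)}{t(1+\tilde p)(1+gp)+g^2},\qquad \tilde p=\int\frac{g(1+\tilde p)\,\nu(dg)}{t(1+\tilde p)(1+gp)+g^2}.$$
These equations are needed only for numerical evaluation.

Let $\nu_a$ be the law of $\gamma+a\xi$, where $\xi$ has the Marchenko–Pastur law
$$(1-\tau)_+\delta_0+\frac{\sqrt{(\xi_+-\xi)_+(\xi-\xi_-)_+}}{2\pi\xi}\,d\xi,\qquad \xi_\pm=(1\pm\sqrt\tau)^2.$$
Define
$$\mathcal J(a)=\gamma+a\tau-F(\mu_{\nu_a}),\qquad a_s=\frac{\beta(1-s)}{\sigma^2+\beta s}, \tag{4}$$
$$\mathcal G(s)=\frac1{2\beta}\log\Big(1+\frac{\beta s}{\sigma^2}\Big)-\frac{\mathcal J(a_0)-\mathcal J(a_s)}{\beta\tau}, \tag{5}$$
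$$\mathcal V(\eta)=\max_{0\le s\le1}\big\{\mathcal G(s)-\ell(s,\eta/\sigma^2)\big\}. \tag{6}$$
The potential $\mathcal V$ depends on $\beta,\tau,\sigma,\gamma$, but not on the constellation or the pilots.

### B. Results

**Theorem 1.** *In the model of Section II,*
$$\frac1{KM}I(B;Y\mid U,Y_0,S)\ \longrightarrow\ \mathcal I=\min_{0\le\eta\le1}\big\{i(\eta/\sigma^2)+\mathcal V(\eta)\big\}. \tag{7}$$
*For all but countably many $\gamma>0$, the error of the optimal channel estimator satisfies*
$$\frac1N\,E\big|O-E[O\mid Y,U,Y_0,S]\big|^2\ \longrightarrow\ 2\frac{\partial}{\partial\gamma}\big(\beta\tau\mathcal I+\mathcal J(a_0)\big).$$

For equiprobable symbols $b=\pm1$ (BPSK), let $i_0(r)=I(b;\sqrt r\,b+z)$. Let $Q$ be the Gaussian tail function.

**Theorem 2.** *Consider BPSK with pilot fraction $\alpha\in(0,1)$. For all but countably many $\alpha$, the function $(1-\alpha)i_0(\eta/\sigma^2)+\mathcal V(\eta)$ has a unique minimizer $\eta^*$ in $[0,1]$. Whenever it does, the posterior mean of a non-pilot symbol converges in law to that of a scalar Gaussian channel with SNR $\eta^*/\sigma^2$. The minimum bit error rate converges to*
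$$P_e(\alpha)=Q\big(\sqrt{\eta^*}/\sigma\big).$$

**Theorem 3.** *Consider BPSK with $\gamma=0$. Let $\tau_c$ be the supremum of the $\tau$ for which $\eta=0$ minimizes $i_0(\eta/\sigma^2)+\mathcal V(\eta)$. Then $0<\tau_c<\infty$. As $\alpha\to0$ through the values allowed in Theorem 2, $P_e(\alpha)\to1/2$ if $\tau<\tau_c$, and $\limsup P_e(\alpha)<1/2$ if $\tau>\tau_c$.*

The formula can be read as follows.

- The minimizer in (7) is the multiuser efficiency of the joint receiver.
- The term $\mathcal J(a_s)$ counts the unknown data as $M$ Gaussian training vectors at SNR $a_s$. Known data would have SNR $a_0=\beta/\sigma^2$.
- As $\gamma\to\infty$, the second term of (5) vanishes. What remains is the replica prediction of [20] for these codes and a known channel.

## IV. Brief Review of Tools

### A. Known Results

We write $\operatorname{mmse}(T\mid\mathcal D)=E|T-E[T\mid\mathcal D]|^2$ and use four published facts.

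**(F1)** [21], [22]. Let $T_\lambda=\sqrt\lambda\,T+Z$. The derivative of $I(T;T_\lambda\mid\mathcal D)$ in $\lambda$ is $\frac12\operatorname{mmse}(T\mid\mathcal D,T_\lambda)$. The derivative of this mmse is $-E|\operatorname{Cov}(T\mid\mathcal D,T_\lambda)|^2$.

**(F2)** [23]. The squared Wasserstein distance of a law from the standard Gaussian law is at most twice their relative entropy. Hence, if $\Omega$ is standard Gaussian and independent of $\mathcal C$, and $W$ is discrete, there is a standard Gaussian $\Omega'$ independent of $(\mathcal C,W)$ with $E|\Omega-\Omega'|^2\le2\mathsf H(W)$.

**(F3)** [24, Prop. 3.1]. Suppose that a centered vector $\xi$ has a Stein kernel $\mathsf K(\xi)$, meaning that $E[\xi f(\xi)]=E[\mathsf K\nabla f(\xi)]$ for smooth test functions $f$. Then its squared Wasserstein distance from the standard Gaussian law is at most $E|\mathsf K-I|^2$.

**(F4)** [25, Ch. 5 and 6]. An element of a Wiener chaos has a nonnegative fourth cumulant. Finitely many such elements of fixed orders, with convergent covariances and vanishing fourth cumulants, converge jointly to a Gaussian vector.

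The first two lemmas are variants of results in [26] and [27].

**Lemma 1.** *If $Z\in\mathbb R^n$ is independent of $(X,X',\mathcal C)$, then*
$$|h(X+Z\mid\mathcal C)-h(X'+Z\mid\mathcal C)|\le(nE|X-X'|^2)^{1/2}.$$

*Proof.* Along $Y_t=(1-t)X+tX'+Z$, the entropy has derivative $E\big[(X'-X)\cdot E[Z\mid Y_t,\mathcal C]\big]$. Apply the Cauchy–Schwarz inequality. ∎

Define $c(s)=\sup_{r\ge0}\{i(r)-\ell(s,r)\}$. This function is continuous and nonincreasing on $[0,1]$, with $c(0)=\mathsf H(b\mid u)$ and $c(1)=0$.

**Lemma 2.** *For every $r\ge0$, $i(r)=\min_{0\le s\le1}\{\ell(s,r)+c(s)\}$.*

*Proof.* By (F1) and Jensen's inequality, $m=2i'$ satisfies $-m'\ge m^2>0$. Thus $1/m(r)-r$ is nondecreasing and at least $1$. Given $r_0$, let $1/s$ be its value at $r_0$. The derivative of $i-\ell(s,\cdot)$ is nonnegative before $r_0$ and nonpositive afterwards. So $r_0$ attains the supremum defining $c(s)$. ∎

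A symbol of *type* $s\in[0,1]$ is $b=\sqrt{1-s}\,u+\sqrt s\,z$, with standard Gaussian side information $u$. For $s>0$, knowing $u$ is equivalent to observing $\sqrt\kappa\,b+z'$, where $\kappa=1/s-1$. The symbols of Section II are called *discrete*.

### B. Stability

A sequence of pairs $(T,\mathcal D)$ is *stable at scale $n$* if, for every sequence $a\to0$,
$$\operatorname{mmse}(T\mid\mathcal D)-\operatorname{mmse}(T\mid\mathcal D,\sqrt a\,T+Z)=o(n).$$

**Lemma 3.**

*(a) Let $\psi(\lambda)=I(T;T_\lambda\mid\mathcal D)$. Suppose that, for all small fixed $a>0$ and some $C$ independent of $a$,*
$$\psi(\lambda+a)+\psi(\lambda-a)-2\psi(\lambda)\ge-Ca^2n-o(n). \tag{8}$$
*Then $(T,(\mathcal D,T_\lambda))$ is stable.*

*(b) If $(T,\mathcal D)$ is stable and $I(T;W\mid\mathcal D)=o(n)$, then $E|E[T\mid\mathcal D,W]-E[T\mid\mathcal D]|^2=o(n)$.*

*(c) Let $(T,\mathcal D)$ and $(T',\mathcal D')$ be stable, where $\mathcal D=(\mathcal C,u,X+Z)$ and $\mathcal D'=(\mathcal C,u',X'+Z')$. Suppose that $u$ is discrete, $E|X|^2=O(n)$, and $Z$ has dimension $O(n)$ and is independent of $(\mathcal C,u,X,T)$. Suppose the same for the primed variables. If*
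$$E|T-T'|^2+E|X-X'|^2+E|Z-Z'|^2+\mathsf H(u\mid u')+\mathsf H(u'\mid u)=o(n),$$
*then $E|E[T\mid\mathcal D]-E[T'\mid\mathcal D']|^2=o(n)$.*

*Proof.* (a) By concavity, the left side of (8) is at most $-\frac a2(\psi'(\lambda)-\psi'(\lambda+a/2))$. Apply (F1), and let $a\to0$ after $n\to\infty$.

(b) By (F1),
$$\tfrac a2\operatorname{mmse}(T\mid\mathcal D,T_a)\le I(T;T_a\mid\mathcal D)\le I(T;W\mid\mathcal D)+\tfrac a2\operatorname{mmse}(T\mid\mathcal D,W).$$
Letting $a\to0$ slowly shows that $W$ lowers the mmse by $o(n)$, which is the claim.

(c) Two observations of $X$ with unit noises of correlation $\rho$ are equivalent to one with noise variance $(1+\rho)/2$. So when $\rho\to1$, either adds $o(n)$ information to the other.

Form $\tilde{\mathcal D}$ by replacing $Z$ with $\sqrt{1-\epsilon}\,Z+\sqrt\epsilon\,Z_1$. Form $\tilde{\mathcal D}'$ likewise, using $Z_2$, and let $\epsilon\to0$ slowly. We claim that each of $\mathcal D,\tilde{\mathcal D},\tilde{\mathcal D}',\mathcal D'$ gains $o(n)$ information about its target from an adjacent member of this list. For the two outer pairs this was just shown.

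For the middle pair, $u'$ contributes at most $\mathsf H(u'\mid u)$. Next replace $(X',Z')$ by $(X,Z)$ in the second Gaussian observation. By Lemma 1 with noise $\sqrt\epsilon(Z_1,Z_2)$, the joint entropy of the two observations changes by $o(n)$, whether it is conditioned on $(\mathcal C,u)$ or on $(\mathcal C,u,T)$. We are then in the case $\rho=1-\epsilon$. The other direction is symmetric.

By (b), two adjacent estimates are each close to the estimate of their target from the combined data. The targets are close, so the result follows. ∎

### C. Regular Functions

Let $\Omega$ be a standard Gaussian vector of dimension $O(n)$. A sequence of functions $f(\Omega)$ is *regular at scale $n$* if $E|f(\Omega)-f(\Omega')|^2=o(n)$ for every coupling of standard Gaussian vectors with $E|\Omega-\Omega'|^2=o(n)$.

We represent a discrete pair $(b,u)$ as an odd step function of one Gaussian variable. Under a coupling as above, $o(n)$ such pairs change on average. By Fano's inequality, either array of pairs has conditional entropy $o(n)$ given the other.

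**Lemma 4.** *Let $A(\Omega)$ be $N\times K$, with $\|A\|\le C$ and $\sqrt NA$ regular at scale $N^2$. Let $A^{(d)}$ be its projection on Hermite polynomials of degree at most $d$. Then*
$$\lim_{d\to\infty}\limsup_{N\to\infty}N^{-1}E|A-A^{(d)}|^2=0.$$
*For fixed $d$, $\sqrt NA^{(d)}$ is regular. For each $\epsilon>0$ there are matrices $\tilde A(\Omega)$ of bounded norm with $E|A^{(d)}-\tilde A|^2\le\epsilon N$.*

*Proof.* If the first claim failed, the part of $A$ above some degree $d_N\to\infty$ would have mean square of order $N$ along a subsequence. The Ornstein–Uhlenbeck coupling at time $1/d_N$ would then contradict regularity.

The Ornstein–Uhlenbeck operators preserve norm bounds. They also preserve regularity, as is seen by adding the same fresh noise to both copies. By the Weierstrass theorem, the indicator of $\{0,\dots,d\}$ is a uniform limit on $j\in\mathbb N$ of polynomials in $e^{-j}$. So the projection is a limit of finite combinations of these operators, uniformly in the dimension. This gives the other claims. ∎

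### D. Replacing One Cell at a Time

Divide $n=Lw$ independent symbols into $L\to\infty$ cells of size $w$. Each cell is discrete or has a type $s$. Let $X$ and $T$ be functions of the symbols and of further independent variables, some of which form $\mathcal C$. For $0\le\lambda\le1$, put
$$\mathcal H=h\big(X+Z,\ \sqrt\lambda\,T+Z'\ \big|\ \text{side information},\ \mathcal C\big).$$
As a function of $\lambda$, this differs by a constant from a function $\psi$ as in Lemma 3(a). Assume the following.

1. Permuting the types of the cells does not change $\mathcal H$, and $E|T|^2\le Cn$.
2. Changing the law of one cell changes $\mathcal H$ by at most $Cw$. The change is at most $C\epsilon w$ if both types lie in $[0,\epsilon]$.
3. Fix any small $\epsilon>0$, and let $\epsilon L\le m\le(1-\epsilon)L$ and $\lambda\in[\epsilon/2,2\epsilon]$. Let cells $1,\dots,m$ have a common type in $[\epsilon,1]$, and let the others be discrete. Along every sequence of such systems satisfying (8),
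$$\mathcal H=\min_{0\le s\le1}\big\{\mathcal H[\text{cell }m+1\text{ changed to type }s]+w\,c(s)\big\}+o(w). \tag{9}$$

**Lemma 5.** *Under these assumptions, at $\lambda=0$,*
$$\mathcal H[\text{all cells discrete}]=\min_{0\le s\le1}\big\{\mathcal H[\text{all cells of type }s]+n\,c(s)\big\}+o(n).$$

*Proof.* Give the first $m$ cells types $s_1,\dots,s_m$, keep the others discrete, and set
$$\Psi_m=\min_{s_j\in[\epsilon,1],\ \lambda\in[0,1]}\Big\{\mathcal H+w\sum_{j\le m}c(s_j)+\frac{n(\lambda-\epsilon)^2}{\epsilon^2}\Big\}.$$
Since $0\le\partial_\lambda\mathcal H\le Cn$, a minimizer has $|\lambda-\epsilon|\le C\epsilon^2$. Minimality in $\lambda$ gives (8). By assumption 2, (8) persists if the law of one cell is changed.

Some minimizer has equal types. To see this, fix an optimal $\lambda$ and put $\kappa_j=1/s_j-1$. Up to a sum of functions of single $\kappa_j$, the objective is the conditional mutual information between the underlying variables and all observations, including the Gaussian side information. This is submodular in $(\kappa_j)$, because increments of side information are conditionally independent given the symbols. The set of minimizers is therefore closed under coordinatewise maxima. It is also closed under permutations, so it contains a constant vector.

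Apply (9) at such minimizers of $\Psi_m$ and of $\Psi_{m+1}$. Restricting $s$ to $[\epsilon,1]$ costs at most $C\epsilon w$, since $c$ is nonincreasing. Hence $|\Psi_{m+1}-\Psi_m|\le C\epsilon w+o(w)$ for $\epsilon L\le m\le(1-\epsilon)L$. The bound is uniform because (9) holds along every sequence. Each remaining step costs at most $Cw$.

Thus $|\Psi_L-\Psi_0|\le C\epsilon n+o(n)$. The quantities $\Psi_0$ and $\Psi_L$ are within $C\epsilon n$ of the two sides of the claim. Let $\epsilon\to0$. ∎

## V. MUD with a Known Structured Matrix

The best estimate of $H$ from the rest of the frame has dependent entries, and it is not rotationally invariant across users. This section analyzes one symbol period for such a matrix.

Take finitely many index classes, each of size of order $N$. Two of them are the $N$ receive dimensions and the $K$ users. Let $\Omega$ consist of finitely many independent standard Gaussian matrices, each with rows indexed by one class and columns by a different class.

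Signed permutations of a class act on $\Omega$. Call $A(\Omega)\in\mathbb R^{N\times K}$ *equivariant* if those of the receive dimensions and of the users act in the same way on its rows and columns, while those of the other classes leave it unchanged.

**Proposition 1.** *Let $A$ be equivariant, with $\|A\|\le C$ and $\sqrt NA$ regular at scale $N^2$. Let $x$ be a vector of discrete symbols with side information $u$, independent of $\Omega$. Then*
$$h(Ax+z\mid u,\Omega)=\min_{0\le s\le1}\Big\{\tfrac12E\log\det\big(2\pi e(I+sAA^T)\big)+Kc(s)\Big\}+o(N).$$

*Proof.* The first term in braces is the same entropy for symbols of type $s$. By Lemmas 1 and 4, we may replace $A$ by $A^{(d)}$ with $d$ fixed. This matrix is still equivariant.

We apply Lemma 5 with the users as cells, $T=(x,Ax)$ and $\mathcal C=\Omega$. The law of user $k$ enters $\mathcal H$ only through the conditional mutual information between $x_k$ and the observations. This is at most $C\,E\operatorname{Var}(x_k\mid u_k)$, so assumptions 1 and 2 hold.

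It remains to prove (9) for $k=m+1$, and we may pass to subsequences. The two observations of $Ax$ combine into one with matrix $\sqrt{1+\lambda}A$, which we again call $A$.

*Step 1: The system without user $k$.* Let $\omega$ be the entries of $\Omega$ indexed by $k$, and let $\Omega_0$ be the rest. Write $A_k$ for column $k$. Write the other columns as $A_0+R$, where $A_0$ is their conditional mean given $\Omega_0$. A Hermite monomial of degree at most $d$ involves at most $d$ users. By exchangeability, $E|R|^2+E|A_k|^2\le C$. Gaussian hypercontractivity bounds the fourth moments as well.

In Steps 1–4, $x$ denotes the symbols of the other users. Let $\mathcal D_0$ consist of $\Omega_0$, their side information, $\sqrt\lambda x+z'$ and $y=A_0x+z$. By Lemma 1, the function $\mathcal H$ of this system differs from the original one by $O(\sqrt N)$, uniformly in $\lambda$. So it satisfies (8), and $((x,A_0x),\mathcal D_0)$ is stable at scale $N$.

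Put $X=(x,z)$ and $\hat X=E[X\mid\mathcal D_0]$. Since $z=y-A_0x$, the conclusions of Lemma 3(b) and (c) also apply to $X$. The likelihood ratio of the original system with $x_k=v$, relative to this system, is
$$L(v)=E\big[e^{\mathcal E(v)}\mid\mathcal D_0,\omega\big],\qquad \mathcal E(v)=z\cdot(Rx+vA_k)-\tfrac12|Rx+vA_k|^2.$$
A Gaussian change of measure gives
$$E[L(v)\mid\Omega]=1,\qquad E\big[e^{\mathcal E(v)}\mathcal E(v)^2\big]\le C(1+v^4). \tag{10}$$

*Step 2: Graph expansion.* A *monomial* is a product of orthonormal polynomials in the individual entries of $(\Omega,X)$. Its vertices are the indices other than $k$ that label its variables. Two vertices are adjacent if they label the same variable. Regard the users before and after $k$ as separate classes.

A *graph* $\mathsf g$ is an orbit of monomials under permutations within classes. If it has $|\mathsf g|$ vertices, the orbit has size of order $N^{|\mathsf g|}$. Let $P_{\mathsf g}$ be the sum over the orbit, normalized in $L^2$. If $\mathsf a$ is connected and occurs $j$ times among the components of $\mathsf g$, then
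$$P_{\mathsf a}P_{\mathsf g}=\sqrt{j+1}\,P_{\mathsf g+\mathsf a}+\sqrt j\,P_{\mathsf g-\mathsf a}+O(N^{-1/2})\quad\text{in }L^2, \tag{11}$$
where $\pm\mathsf a$ adds or removes a component.

To prove (11), multiply two monomials that share $e$ vertices, and expand the product in monomials. Only shared vertices can disappear. If $e'$ of them do, counting labels shows that the resulting normalized sum has a coefficient $O(N^{(e'-e)/2})$. When $e'=e$, every variable at a shared vertex has the same degree in both factors. The shared set is then empty, or it is a whole component equal to $\mathsf a$.

These two cases give the two displayed terms. Their coefficients follow because the orbit size of $\mathsf g+\mathsf a$ is $(1+O(1/N))/(j+1)$ times the product of the orbit sizes of $\mathsf g$ and $\mathsf a$.

By (11), $EP_{\mathsf a}^4\to3$. Also, each $P_{\mathsf g}$ is a product of Hermite polynomials in its components, up to an error tending to zero in probability.

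The coefficients of $\mathcal E(v)$ are permutation invariant polynomials of bounded degree and bounded $L^2$ norm. Hence
$$\mathcal E(v)=\Phi_N\big(v,(P_{\mathsf a})\big)+o_P(1), \tag{12}$$
where $\Phi_N$ is a polynomial with bounded coefficients in $v$ and finitely many connected graphs. Give $v$ weight one, and give $P_{\mathsf a}$ a weight equal to its degree in $X$. Every term of $\Phi_N$ has weight at most two.

The function $\mathcal E(v)$ is also invariant under a sign change at any vertex. So every vertex of a graph that occurs has even total degree. Summing over the vertices of a component shows that its degree in $\omega$ has the parity of its weight.

*Step 3: Covariances.* For weight one, write $P_{\mathsf a}=X\cdot p_{\mathsf a}(\Omega)$ and $M_{\mathsf{ab}}=E_\omega[p_{\mathsf a}p_{\mathsf b}^T]$. By (11), $X^TM_{\mathsf{ab}}X\to1_{\mathsf a=\mathsf b}$ in $L^2$.

Let $\mathsf a'$ be $\mathsf a$ with $\omega$ replaced by an independent copy. It is a different graph, because the degree of $\mathsf a$ in $\omega$ is odd. Averaging (11) for $P_{\mathsf a}P_{\mathsf a'}$ over $X$ gives
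$$E|M_{\mathsf{aa}}|^2=E(p_{\mathsf a}\cdot p_{\mathsf a'})^2=O(1/N). \tag{13}$$

Let $X^1,X^2,\dots$ be independent samples from the posterior given $\mathcal D_0$. We claim that
$$(X^1)^TM_{\mathsf{ab}}X^2-q_{\mathsf{ab}}\to0\ \text{ in }L^1,\qquad q_{\mathsf{ab}}=E\big[(X^1)^TM_{\mathsf{ab}}X^2\mid\Omega_0\big]. \tag{14}$$
Project every $p_{\mathsf a}$ on the eigenspaces of $\sum_{\mathsf b}M_{\mathsf{bb}}$ with eigenvalues at most $D/N$. By (13), this changes $P_{\mathsf a}$ by $O(D^{-1/2})$ in $L^2$. It therefore suffices to prove (14) when $\|M_{\mathsf{ab}}\|\le D/N$, with $D$ fixed.

Apply Lemma 3(b) to $X^1$, with $W$ consisting of $X^2$ and the sign of $(X^1-\hat X)^TM_{\mathsf{ab}}X^2$. It shows that this quantity vanishes in $L^1$. The same argument applies to $\hat X^TM_{\mathsf{ab}}(X^2-\hat X)$.

Now let $W$ be the sign of $\hat X^TM_{\mathsf{ab}}\hat X-q_{\mathsf{ab}}$. Apply (F2) to the Gaussian variables that generate the symbols and noises. This gives a second copy of them, independent of $(\Omega_0,W)$, with $E|X-X'|^2=o(N)$. The last statement of Lemma 4 gives $E|A_0(x-x')|^2=o(N)$, since $x$ and $x'$ are each independent of $\Omega_0$. Lemma 3(c) then gives $E|\hat X-\hat X'|^2=o(N)$. Consequently
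$$E\big|\hat X^TM_{\mathsf{ab}}\hat X-q_{\mathsf{ab}}\big|=E\big[W(\hat X'^TM_{\mathsf{ab}}\hat X'-q_{\mathsf{ab}})\big]+o(1)=o(1).$$
This proves (14).

*Step 4: User $k$ sees a Gaussian channel.* Condition on $\mathcal D_0$ and finitely many samples $X^j$. Each $P_{\mathsf a}(X^j)$ is then constant or belongs to a fixed Wiener chaos of $\omega$. In the latter case, its conditional fourth cumulant is nonnegative and has mean at most $EP_{\mathsf a}^4-3\to0$. By (F4), these variables are asymptotically jointly Gaussian under the conditioning.

The weight-one variables have odd order, so they are uncorrelated with all the others. By Step 3, their covariance is asymptotically $I$ within one sample and $q$ between two samples.

Let $V$ consist of $q$ and the weight-zero variables. It is a function of $\Omega$. Let $\pi_N$ be the conditional law of the variables of weights one and two, given $(\mathcal D_0,\omega)$. By tightness, we may assume that $(V,\pi_N)$ converges in law to $(V,\pi)$, that $\Phi_N\to\Phi$, and that $\lambda$ converges.

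In the limit, the weight-one vectors are $q^{1/2}z_0+(I-q)^{1/2}z_j$, where the $z_j$ are independent of $V$ and of all weight-two variables. Since $\pi$ is the limiting empirical law of the samples, it is the product of a Gaussian law with covariance $I-q$ and a law for the weight-two variables.

By (10) and (12), $L(v)$ converges in law to $\int e^{\Phi(v,\cdot)}d\pi$, jointly with $V$ and for finitely many $v$ at once. The same argument applies to integrals of $L$ against the priors used below. The weight-two variables enter $\Phi$ linearly, and they multiply neither $v$ nor the weight-one variables. The remaining integral is Gaussian, and it is finite by (10). So the limit has the form
$$L(v)=L(0)\exp(v\xi-rv^2/2),$$
where $r$ is a function of $V$.

By (10), $E[L(v)\mid V]=1$ in the limit. Under the measure weighted by $L(0)$, it follows that $\xi$ is $\mathcal N(0,r)$ given $V$. This is the likelihood ratio of a scalar Gaussian channel with SNR $r$.

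Let $\Pi$ be the law of $x_k$ given $u_k$ and $\sqrt\lambda x_k+z'_k$, and let $\bar L=\int L\,d\Pi$. The information that the other observations add about $x_k$ is $E\int L\log(L/\bar L)\,d\Pi$. Bound (10) and Jensen's inequality give uniform integrability. So the total information about $x_k$ tends to $E\,i(r+\lambda)$ for a discrete symbol, and to $E\,\ell(s,r+\lambda)$ for type $s$. The latter convergence is uniform in $s$, by monotonicity.

*Step 5: The SNR is deterministic.* Let user $k$ be discrete, and let $e_j$ be the error of the posterior mean of $x_j$. For $j\ge k$, let $V_j$ be $V$ with users $j$ and $k$ interchanged. Fix a continuity set $\mathcal B$ of the limiting law of $V$, and put $W_j=1\{V_j\in\mathcal B\}$.

By (F2), there is a copy $\Omega'$, independent of $(W_j)$, with $E|\Omega-\Omega'|^2=O(N)$. Regularity gives $E|A(\Omega)-A(\Omega')|^2=o(N)$. Use the same symbols and noises with both matrices. Lemma 3(c), with $\mathcal C=(\Omega,\Omega')$, gives $\sum_jE(e_j-e_j')^2=o(N)$.

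Since $e_j'$ is independent of $W_j$, exchangeability of the users $j\ge k$ yields
$$E[W_ke_k^2]=EW_k\,Ee_k^2+o(1).$$
In the limit, $2i'(r+\lambda)$ is thus uncorrelated with every $1\{V\in\mathcal B\}$. It is a function of $V$, so it is constant. Since $i'$ is strictly decreasing, $r$ is constant. Lemma 2 now gives (9). ∎

## VI. Replacing the Symbols of a Frame

### A. The Residual Channel Estimation Error

For data $\mathcal D$, put $\hat H=E[H\mid\mathcal D]$ and $\Delta=H-\hat H$. The error covariance is
$$\Sigma=E[\Delta\Delta^T\mid\mathcal D]=\frac\beta{\sigma^2}I-\hat H\hat H^T.$$
All these matrices have bounded norm.

**Proposition 2.** *Let $(\sqrt NH,\mathcal D)$ be stable at scale $N^2$. Let $(x,u)$ be an independent symbol vector, either discrete or of type $s$. Then, uniformly in $s$,*
$$h(Hx+z\mid u,\mathcal D)=h\big(\hat Hx+(I+\Sigma)^{1/2}z\mid u,\mathcal D\big)+o(N).$$

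*Proof.* Let $\phi$ be smooth, odd and Lipschitz, with $E\phi(z)^2=1$. Let $g\in\mathbb R^K$ be standard Gaussian, and put $e=\Delta\phi(g)+z/\sqrt2$, with $\phi$ acting entrywise. We first show that, given $\mathcal D$, the law of $(g,e)$ has mean squared Wasserstein distance $o(N)$ from
$$\mathcal N\big(0,\operatorname{diag}(I,\tfrac12I+\Sigma)\big). \tag{15}$$

The function $\psi(t)=e^{t^2/2}\int_t^\infty\phi(v)e^{-v^2/2}dv$ is bounded. It satisfies $E[\phi f]=E[\psi f']$ under the Gaussian law, so $E[\psi\phi']=1$. By Gaussian integration by parts, a Stein kernel of $(g,e)$ is the conditional mean, given $(\mathcal D,g,e)$, of
$$\begin{pmatrix}I&\operatorname{diag}(\phi'(g))\Delta^T\\ \Delta\operatorname{diag}(\psi(g))&\tfrac12I+\Delta\operatorname{diag}(\psi\phi'(g))\Delta^T\end{pmatrix}.$$

The pair $(g,e)$ carries $O(N)$ information about $H$. By Lemma 3(b), $E[\Delta\mid\mathcal D,g,e]$ has mean square $o(N)$. Since $HH^T$ is constant, so does $E[\Delta\Delta^T\mid\mathcal D,g,e]-\Sigma$. Put $\chi=\psi\phi'-1$, and let $\Delta_k$ be the columns of $\Delta$. By (F3), after a linear change of variables, it remains to prove that $E|G|^2=o(N)$ for
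$$G=E\Big[\sum_k\chi(g_k)\Delta_k\Delta_k^T\ \Big|\ \mathcal D,g,e\Big].$$

Take $p=\lceil N^{3/4}\rceil$ copies $(g^j,e^j,G^j)$, independent given $(H,\mathcal D)$. Put $\bar G_k=p^{-1}\sum_j\chi(g_k^j)G^j$. Then $\|\bar G_k\|\le C$ and
$$E|G|^2=\sum_kE[\Delta_k^T\bar G_k\Delta_k].$$
Given $(H,\mathcal D)$, the variables $\chi(g_k)$ are orthogonal. Bessel's inequality bounds the sum of the squared conditional means of the $\bar G_k$ by $CN$. Each conditional variance is at most $CN/p$. Hence $\sum_kE|\bar G_k|^2\le CN^{5/4}$.

Let $W$ consist of all the pairs $(g^j,e^j)$ and of $\sqrt{aN}H+Z$. Let $d_k$ and $C_k$ be the mean and covariance of $\Delta_k$ given $(\mathcal D,W)$. Integrating the second identity of (F1) over $0\le a\le N^{-1/2}$ shows that some such $a$ gives $\sum_kE|C_k|^2\le CN^{1/2}$. Since $I(H;W\mid\mathcal D)=O(N^{7/4})$, Lemma 3(b) gives $\sum_kE|d_k|^2=o(N)$. Therefore
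$$E|G|^2=\sum_kE\operatorname{tr}\bar G_k(C_k+d_kd_k^T)\le CN^{5/8}N^{1/4}+o(N)=o(N).$$

We can now couple $(g,e)$ with a vector $(g',e')$ of conditional law (15), at mean square distance $o(N)$. For discrete symbols, generate $(x,u)$ from $g$ and $(x',u')$ from $g'$. Choose $\phi$ within mean square $\epsilon$ of the step function that generates $b$. The vectors
$$Hx+\frac{z+z_1}{\sqrt2}\qquad\text{and}\qquad\hat Hx'+e'+\frac{z_1}{\sqrt2}$$
then have mean square distance at most $C\epsilon N+o(N)$. Conditioning both entropies on $(u,u')$ changes them by $o(N)$. Apply Lemma 1 and let $\epsilon\to0$.

For type $s>0$, take $\phi(g)=g$. Append $\sqrt\kappa g+z_2$ and $\sqrt\kappa g'+z_2$ to the two vectors, and apply Lemma 1 to the joint entropies. After division by $N$, both sides of the claim are equicontinuous in $s\in[0,1]$, again by Lemma 1. This gives uniformity. ∎

### B. The Whole Frame

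**Proposition 3.** *Let $h_s$ denote $h(Y\mid U,Y_0,S)$ when all symbols have type $s$. For discrete symbols,*
$$h(Y\mid U,Y_0,S)=\min_{0\le s\le1}\{h_s+KMc(s)\}+o(N^2).$$

*Proof.* We first replace exact knowledge of $S$ by $\tilde S=\sqrt{\rho N}S+Z_S$. The mean $S'=E[S\mid\tilde S]$ satisfies $E|S-S'|^2\le K/\rho$. If $S'$ replaces $S$ in (1), conditioning on $\tilde S$ and on $(\tilde S,S)$ gives the same entropy. By Lemma 1, conditioning on $\tilde S$ instead of $S$ therefore changes each entropy in the claim by at most $CN^2/\sqrt\rho$. It suffices to treat a fixed $\rho$.

Apply Lemma 5 with the symbol periods as cells, observation $(Y,Y_0,\tilde S)$ and $T=\sqrt NH$. The law of period $t$ enters $\mathcal H$ only through $h(y_t\mid u_t,\mathcal D)$, where $\mathcal D$ comprises all the other observations and side information. This term is $O(N)$. For type $s$, it exceeds its value for type $0$ by at most $sK/(2\sigma^2)$. So assumptions 1 and 2 hold.

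In the setting of assumption 3, take $t=m+1$. Removing this period preserves (8), so $(\sqrt NH,\mathcal D)$ is stable.

Represent $O$ and $S$ as the polar factors of Gaussian matrices. Let $\Omega$ contain these matrices and the Gaussian matrices that generate the remaining symbols and noises. The index classes are the receive dimensions, the chips, the users, the Gaussian periods and the discrete periods. Signed permutations preserve the law of $\Omega$ and act bijectively on $\mathcal D$. Hence $\hat H$ is equivariant.

The matrices $\sqrt NO$ and $\sqrt NS$ are regular. Indeed, applying $x\mapsto\min(x/\epsilon,1)$ to the singular values of a Gaussian matrix divided by $\sqrt N$ is Lipschitz in Frobenius norm. It approximates the polar factor in normalized mean square as $\epsilon\to0$, because the limiting singular value law has no atom at zero.

The product $HB$ is also regular, since $E\|B\|^4=O(N^2)$ and
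$$|HB-H'B'|\le C|B-B'|+|H-H'|\,\|B'\|.$$
Lemma 3(c) now shows that $\sqrt N\hat H$ is regular.

The matrix $A=(I+\Sigma)^{-1/2}\hat H$ is a bounded, equivariant, Lipschitz function of $\hat H$, so Proposition 1 applies to it. By Proposition 2, for every law of period $t$,
$$h(y_t\mid u_t,\mathcal D)=\tfrac12E\log\det(I+\Sigma)+h(Ax+z\mid u,\Omega)+o(N).$$
Proposition 1 turns this into (9). ∎

## VII. Estimation of an Orthogonal Channel

**Proposition 4.** *Let $\Gamma\succeq0$ be deterministic, with bounded norm and limiting spectral law $\nu$. Then*
$$N^{-2}I\big(O;\sqrt N\,O\Gamma^{1/2}+Z\big)\ \longrightarrow\ \int g\,\nu(dg)-F(\mu_\nu).$$

*Proof.* Call the left side $I_N(\Gamma)$. The matrix $J=O\Gamma+N^{-1/2}Z\Gamma^{1/2}$ is a function of the observation. Let $x_i$ be its singular values and $\mu_J$ their empirical law.

Fix $0<\delta<1/4$. Put $\zeta=\max(\zeta(\mu_J),\delta)$ and $F_\delta(J)=F(\mu_J,\zeta)$, and consider
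$$\Lambda_N(\Gamma)=N^{-1}\operatorname{tr}\Gamma-EF_\delta(J)-I_N(\Gamma).$$
We have $\Lambda_N(0)=0$. We show that $\Lambda_N$ is asymptotically nondecreasing and is still small at high SNR.

*Step 1: An identity.* For fixed $\zeta>0$, $F(\mu_J,\zeta)$ is a smooth function of $(J^TJ+\zeta I)^{1/2}$. Differentiating (3) gives
$$\partial_\zeta F=-\tfrac12(1-\theta)^2. \tag{16}$$
Our $\zeta$ is locally Lipschitz in $J$. At each $J$, either it is locally constant or $\theta=1$. In the second case, $\partial_\zeta F$ and its gradient vanish. So $F_\delta$ is twice continuously differentiable, and its first two derivatives may be computed with $\zeta$ held fixed.

Write $w_i=\sqrt{x_i^2+\zeta}$, and let $\operatorname{av}_j$ denote the average over $j\le N$. Then $m_i=N\partial F_\delta/\partial x_i$ equals $x_i\phi(w_i)$, where
$$\phi(w)=\frac{1-\theta}w+\psi(w),\qquad\psi(w)=\frac12\operatorname{av}_j\frac1{w_j(w+w_j)}.$$
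Define
$$\mathsf Df(w)=\operatorname{av}_j\frac{f(w)-f(w_j)}{w^2-w_j^2},$$
using derivatives at coincident points. Direct computation, with symmetrization of the double averages, gives
$$\mathsf D(1/w)=-2\psi/w,\qquad\mathsf D\psi=-\psi^2,\qquad\operatorname{av}_j\phi(w_j)=1-(1-\theta)^2.$$
Hence $\phi^2+\mathsf D\phi=(1-\theta)^2/w^2$, and
$$m_i^2+\operatorname{av}_j\frac{x_im_i-x_jm_j}{x_i^2-x_j^2}=\operatorname{av}_j\phi(w_j)+x_i^2(\phi^2+\mathsf D\phi)(w_i)=1-\frac{\zeta(1-\theta)^2}{w_i^2}\le1. \tag{17}$$

Let $\mathsf M=N\nabla F_\delta$ and $\mathsf L_{il}=\sum_j\partial^2F_\delta/\partial J_{ji}\partial J_{jl}$. When $J$ is diagonal with distinct positive entries, both matrices are diagonal. Second-order perturbation of the singular values gives
$$\mathsf M_{ii}=m_i,\qquad\mathsf L_{ii}=\frac1N\Big(\frac{\partial m_i}{\partial x_i}+\sum_{j\ne i}\frac{x_im_i-x_jm_j}{x_i^2-x_j^2}\Big).$$
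Both $\partial m_i/\partial x_i$ and the term $j=i$ in (17) are bounded in terms of $\delta$. By orthogonal invariance and continuity, for every $J$,
$$\mathsf M^T\mathsf M+\mathsf L\preceq(1+C_\delta/N)I. \tag{18}$$

*Step 2: Monotonicity.* Along $\Gamma+tD$, with $D\succeq0$ bounded, Gaussian integration by parts gives
$$\frac d{dt}EF_\delta=\frac1NE\operatorname{tr}(D\mathsf M^TO)+\frac1{2N}E\operatorname{tr}(D\mathsf L).$$
By (18),
$$\frac1N\operatorname{tr}D-\frac d{dt}EF_\delta\ge\frac1{2N}E\big|(O-\mathsf M)D^{1/2}\big|^2-O(1/N).$$
Since $\mathsf M$ is an estimator of $O$, (F1) bounds the right side below by $dI_N/dt-O(1/N)$. Integrate from $0$ to $\Gamma$, and then from $\Gamma$ to $tI$. For every fixed large $t$,
$$-o(1)\le\Lambda_N(\Gamma)\le\Lambda_N(tI)+o(1). \tag{19}$$

*Step 3: High SNR.* Let $\Gamma=tI$ and $\epsilon=t^{-1/2}$. Then $J=tO(I+\epsilon G)$, where $G$ has independent $\mathcal N(0,1/N)$ entries. Its antisymmetric part $G_a$ satisfies $E|G_a|^2=(N-1)/2$.

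The sum of the singular values is at least $\operatorname{tr}((Oe^{\epsilon G_a})^TJ)$. Expanding in $\epsilon$ gives
$$E\operatorname{av}_ix_i\ge t+\tfrac14-O(\epsilon)-o(1).$$
Also $E\operatorname{av}_ix_i^2=t^2+t$, so the mean of $\log(w_i+w_j)$ is at most $\log(2t+1)$. At most $4\epsilon^2|G|^2$ singular values are below $t/2$. For large $t$, therefore, $\zeta=\delta$ with probability tending to one. Together these give
$$t-EF_\delta\le\tfrac14\log(2t)+\tfrac18+\tfrac\delta2+O(\epsilon)+o(1). \tag{20}$$

To bound $I_N(tI)$ below, apply the chain rule to the columns of $O$. Given the first $N-n$ columns, the others form a uniform $n\times n$ orthogonal matrix $O'$ in a basis of the orthogonal complement. It is observed as $X=O'+(Nt)^{-1/2}Z$. The estimator $(3X-XX^TX)/2$ removes the symmetric part of the first-order error. Its mean square error per column is at most
$$d_n=\frac n{2Nt}(1+O(\epsilon)).$$

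Multiplying a column of $O'$ by an independent $\chi_n$ variable makes it standard Gaussian and leaves its mutual information unchanged. By the Gaussian rate distortion bound, this information is at least $-n\log(\sqrt{d_n}+C/\sqrt n)$. Summing over $n$ gives
$$\liminf I_N(tI)\ge\int_0^1\frac y2\log\frac{2t}y\,dy-O(\epsilon)=\tfrac14\log(2t)+\tfrac18-O(\epsilon). \tag{21}$$

Combine (19)–(21) and let $t\to\infty$. Every limit point of $\Lambda_N(\Gamma)$ lies in $[0,\delta/2]$. The mean $EF_\delta(J)$ tends to $F(\mu_\nu,\max(\zeta(\mu_\nu),\delta))$, which is within $\delta/2$ of $F(\mu_\nu)$ by (16). Let $\delta\to0$. ∎

## VIII. Proofs of the Theorems

### A. Proof of Theorem 1

For symbols of type $s$, write $B=\sqrt{1-s}\,U+\sqrt s\,Z_1$. Since $OS$ has orthonormal rows, $OSZ_1$ is standard Gaussian and independent of $(O,S,U,Y_0)$. After division by $(1+\beta s/\sigma^2)^{1/2}$, the frame is therefore $\sqrt{a_s}\,O(SU)+Z$. Here $SU$ is a known standard Gaussian $N\times M$ matrix.

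Together with $Y_0$, this is equivalent to the observation in Proposition 4 with
$$\Gamma=\gamma I+\frac{a_s}N(SU)(SU)^T.$$
The spectral law of $\Gamma$ tends to $\nu_{a_s}$. Its norm is bounded outside an event of exponentially small probability, and this event is negligible because $I_N(\Gamma)\le\operatorname{tr}\Gamma/(2N)$. Thus
$$h_s=\frac{NM}2\log\Big(2\pi e\Big(1+\frac{\beta s}{\sigma^2}\Big)\Big)+N^2\big(\mathcal J(a_s)-\mathcal J(0)\big)+o(N^2). \tag{22}$$
The convergence is uniform in $s$ by Lemma 1.

For discrete symbols, $BB^T/N$ has the same limiting spectrum as for Gaussian symbols. Since $S$ is invariant under right rotations, the same is true of $SBB^TS^T/N$. Proposition 4 gives $h(Y\mid B,Y_0,S)=h_0+o(N^2)$.

By (22), $\mathcal G_N(s)=(h_s-h_0)/(KM)$ tends uniformly to $\mathcal G(s)$. Proposition 3 then shows that the limit in (7) exists and equals
$$\min_{0\le s\le1}\{\mathcal G(s)+c(s)\}. \tag{23}$$

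It remains to identify (23) with $\mathcal I$. Given $r=\eta/\sigma^2$, choose $s$ attaining the minimum in Lemma 2. Then
$$i(r)+\mathcal V(\eta)\ge\mathcal G(s)+c(s). \tag{24}$$

For the converse, write $s=1/(1+\kappa)$, and let $m(\kappa)$ be the mmse per symbol in the Gaussian system. By (F1),
$$\frac d{d\kappa}\big(\mathcal G_N(s)-\ell(s,r)\big)=\frac12\Big(m(\kappa)-\frac1{1+\kappa+r}\Big),\qquad-m'\ge m^2.$$
So $r(\kappa)=1/m(\kappa)-1-\kappa$ is nonnegative and nondecreasing. Revealing the channel and all other symbols, and using Jensen's inequality, shows that $r(\kappa)\le1/\sigma^2$.

It follows that each $s\in(0,1]$ maximizes $\mathcal G_N-\ell(\cdot,r)$ for some $r\in[0,1/\sigma^2]$. By compactness, the same holds for $\mathcal G$. For this $r$,
$$i(r)+\mathcal V(\sigma^2r)=i(r)-\ell(s,r)+\mathcal G(s)\le c(s)+\mathcal G(s).$$
Continuity covers $s=0$, and (7) follows.

Finally, $N^{-2}h(Y,Y_0\mid U,S)$ is concave in $\gamma$, and its derivative is half the normalized channel error. It converges to $\beta\tau\mathcal I+\mathcal J(a_0)$ plus a constant. The derivatives converge wherever this concave limit is differentiable. ∎

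### B. Proof of Theorem 2

Let $v$ be the output of a binary symmetric channel with input $b$ and $E[vb]=\rho$. Let the side information reveal $b$ with probability $\alpha$, reveal $v$ with probability $\delta$, and otherwise reveal nothing. Write $y_\eta=\sqrt\eta\,b/\sigma+z$. By Theorem 1, $f_N(\alpha,\delta)=I(B;Y,U\mid Y_0,S)/(KM)$ tends to
$$f(\alpha,\delta)=\min_\eta\big\{\alpha\log2+(1-\alpha)i_0(\eta/\sigma^2)+\delta I(b;v\mid y_\eta)+\mathcal V(\eta)\big\}.$$
The function $f(\cdot,0)$ is concave, and distinct minimizers give distinct supergradients. So the minimizer is unique for all but countably many $\alpha$.

By symmetry, $\partial_\delta f_N=I(B_{11};v_{11}\mid\mathcal D)$, where $\mathcal D$ is everything the receiver knows except $U_{11}$. This derivative decreases when the side information about the other symbols improves. For $\delta'\le\delta$, the side information $(\alpha,0)$ is a degraded form of $(\alpha,\delta')$, and $(\alpha-\delta,\delta')$ is a degraded form of $(\alpha,0)$. Hence
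$$\frac{f_N(\alpha,\delta)-f_N(\alpha,0)}\delta\le\partial_\delta f_N(\alpha,0)\le\frac{f_N(\alpha-\delta,\delta)-f_N(\alpha-\delta,0)}\delta.$$
Let $N\to\infty$ and then $\delta\to0$. Since $\eta^*$ is unique, both bounds tend to $I(b;v\mid y_{\eta^*})$.

For the soft output $\hat b=E[B_{11}\mid\mathcal D]$,
$$I(B_{11};v_{11}\mid\mathcal D)=\sum_{j\ge1}\frac{\rho^{2j}(1-E\hat b^{2j})}{2j(2j-1)}.$$
Convergence for every $\rho\in(0,1)$ identifies all even moments of any limiting law of $\hat b$. This law is symmetric and supported on $[-1,1]$, so it is the law of $E[b\mid y_{\eta^*}]$. The minimum bit error rate is $(1-E|\hat b|)/2$, which gives the result. ∎

### C. Proof of Theorem 3

Let $c$ be formed from $i_0$. Since $\mathcal G$ is nondecreasing, $\mathcal V(0)=\mathcal G(1)$. By (23), $\eta=0$ is a minimizer exactly when $d_\tau\le c$ on $[0,1]$, where
$$d_\tau(s)=\mathcal G(1)-\mathcal G(s)=\frac1\beta\Big(\frac12\log(1+a_s)-\frac{\mathcal J(a_s)}\tau\Big).$$
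The quantity $\mathcal J(a)$ is the limiting information from conditionally i.i.d. training observations. It is concave in $\tau$ and lies between $0$ and $\frac12\log(1+a\tau)$. So $d_\tau$ is nondecreasing in $\tau$ and tends to $\log(1+a_s)/(2\beta)$.

The gap $\ell(1,r)-i_0(r)$ is positive and nondecreasing for $r>0$, which gives $c(s)=o(1-s)$ as $s\to1$. Hence $\tau_c<\infty$.

Next let $\tau\le1$, and reveal $O$ on the span of the first $t-1$ training vectors. The unknown part of the image of the next vector is uniform on a sphere in dimension $n=N-t+1$. Its radius is within $O(1)$ of $\sqrt n$ in $L^2$. By Lemma 1, this observation contributes at least $\frac n2\log(1+a)-O(\sqrt N)$. Summing over $t$ gives
$$\mathcal J(a)\ge\tfrac12(\tau-\tau^2/2)\log(1+a),\qquad\text{so that}\qquad d_\tau(s)\le C\tau(1-s).$$

At $\tau=1$ and for small $a$, the law $\mu_{\nu_a}$ is supported in $[0,C\sqrt a]$ and has second moment $a+2a^2$. Expanding (3) about $x=0$ and $\zeta=1/4$ gives $F=a/2+O(a^2)$. Thus $d_\tau(s)\le d_1(s)\le C(1-s)^2$. The two bounds together give $d_\tau(s)\le C\sqrt\tau(1-s)^{3/2}$.

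On the other hand, $i_0(r)=r/2-r^2/4+O(r^3)$. Taking $r$ to be a small multiple of $\sqrt{1-s}$ gives $c(s)\ge(1-s)^{3/2}/C$. Hence $\tau_c>0$.

Suppose that $\tau<\tau_c$ and that some $s<1$ minimizes (23). Then $d_{\tau'}(s)=c(s)>0$ for all $\tau'\in[\tau,\tau_c)$. Concavity forces $\mathcal J(a_s)$ to be linear in $\tau'$ on $(0,\tau_c)$. This contradicts $d_{\tau'}(s)\to0$ as $\tau'\to0$. So $s=1$ is the only minimizer of (23). For $r>0$, the $s$ in (24) is less than $1$, so $\eta=0$ is the only minimizer of $i_0(\eta/\sigma^2)+\mathcal V(\eta)$.

For $\tau>\tau_c$, $\eta=0$ is not a minimizer. As $\alpha\to0$, every limit point of $\eta^*$ is a minimizer for $\alpha=0$. Theorem 2 completes the proof. ∎

## IX. Conclusions

We have determined the large system performance of optimal joint channel estimation and MUD for random Welch-bound-equality codes and a uniformly distributed orthogonal channel. The main findings are the following.

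- The mutual information is the minimum of an explicit function of the multiuser efficiency. The frame length and the channel estimation error enter through one potential, which is the same for every symmetric finite constellation.
- For BPSK and all but countably many positive pilot fractions, each symbol sees a scalar Gaussian channel with that efficiency.
- Without a channel estimate, a vanishing pilot fraction permits BPSK detection better than guessing when the frame length exceeds $\tau_cN$, and does not when it is below $\tau_cN$.

These results concern the optimal receiver and do not address its computational cost. An explicit potential for the multipath channels of [1] is not obtained here. In that case the unknown part of the data no longer acts as white noise, so (22) does not apply.
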